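\documentclass[10pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\IR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kR}{\kappa_{\rm R}}
\newcommand{\kL}{\kappa_{\rm L}}
\newcommand{\kD}{\kappa_{\rm D}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\row}[2]{\begin{bmatrix}#1&#2\end{bmatrix}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
\textbf{\Large The Price of Right-/Left-Coprime Factorizations\\[2pt]
for Systems with No Unit Delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
Mori exhibited in~\cite{mori} a stabilizable plant with no coprime
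factorization over $\IR[x^2,x^3]$, the ring of finite impulse responses in
which the unit delay~$x$ is missing. Suppose that the unit delay is still
excluded but that stability has its usual meaning, the absence of poles in
$|x|\le1$. Then the example disappears: every stabilizable plant turns out
to have a doubly coprime factorization. We ask what these factorizations
cost. \emph{If a plant can be stabilized with closed-loop $H^\infty$ norm
at most~$\gamma$, how badly conditioned can its best coprime factorization
be?}

When all delays are available, the condition number is at most linear
in~$\gamma$. We prove that without the unit delay the worst case for doubly
coprime factorizations is
\[
  \exp\Bigl(\frac{\pi}{2}\,\gamma^{1/3}+O(\log\gamma)\Bigr)
  \qquad(\gamma\to\infty),
\]
uniformly in the numbers of inputs and outputs (Theorem~\ref{T:main}). The
lower bound comes from Mori's plant with its pole moved. For single-input
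single-output plants we also find the least order of a coprime
factorization, which is unbounded already for plants of order two.

Two extensions follow. When the delays $1,\dots,k-1$ are all missing, and
the plant and the controller are strictly causal and of fixed size, the
exponent is $(k-1)/2k$, and we find the sharp constant
(Theorem~\ref{T:gap}). For single-input single-output plants over rings
defined by finitely many interpolation constraints inside the disc, we
determine when the factorizations always exist and when their cost is
polynomial (Theorem~\ref{T:rings}).

\section{Preliminaries}
Let $\cS$ be the ring of real rational functions with no pole in $|x|\le1$.
We write $|M|$ for the spectral norm of a constant matrix, and
$\|M\|=\max_{|x|\le1}|M(x)|$ for a matrix function. The stable causal
transfer functions form a unital real subalgebra $\cA$ of~$\cS$. Our main
case is
\[
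  \cA_k=\IR+x^k\cS\qquad(k\ge2).
\]
We refer to~\cite{vid} for the standard facts on factorizations over~$\cS$.

A \emph{plant} is a matrix $P\in\IR(x)^{n\times m}$ with no pole at~$0$. We
put $\mu=\min(m,n)$. A controller $C\in\IR(x)^{m\times n}$ \emph{stabilizes}
$P$ if $\det(I+CP)\ne0$ and
\[
  \Pi=\Pi(P,C)=\col{I}{P}(I+CP)^{-1}\row{I}{C}
\]
is over~$\cA$. This is equivalent to the stability of the matrix $H(P,C)$
used in~\cite{mori}. The number $1/\|\Pi\|$ is the usual robust stability
margin~\cite{gs,gm}. We call $P$ \emph{$\gamma$-stabilizable} if some
stabilizing controller gives $\|\Pi\|\le\gamma$.

A \emph{right-coprime factorization} of $P$ is a pair $(G,L)$ of matrices
over $\cA$ with
\[
  G=\col{D}{N},\qquad P=ND^{-1},\qquad LG=I_m .
\]
Let $\kR(P)$ be the infimum of $\|G\|\,\|L\|$ over these pairs, and let
$\kL(P)=\kR(P^T)$ be its left counterpart. A \emph{doubly coprime
factorization} is a matrix $W\in GL_{m+n}(\cA)$ whose first $m$ columns form
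such a~$G$. Let $\kD(P)$ be the infimum of $\|W\|\,\|W^{-1}\|$. The last $n$
rows of $W^{-1}$ give a left-coprime factorization, so
$\kD\ge\max(\kR,\kL)$. To treat the three cases together, we let
\[
  (\kappa,s)\quad\mbox{be any one of}\quad(\kR,m),\ (\kL,n),\ (\kD,\mu),
\]
and we let $K(\gamma)$ be the supremum of $\kappa(P)$ over the
$\gamma$-stabilizable $n\times m$ plants.

Suppose that $C$ stabilizes $P$. For $|x|\le1$ the matrix $\Pi(x)$ is an
idempotent of rank~$m$, hence unitarily similar to
$\left[\begin{smallmatrix}I_m&Z\\0&0\end{smallmatrix}\right]$ with $Z$ of
size $m\times n$. This gives three facts:
\begin{itemize}
\item[(a)] $|I-\Pi(x)|=|\Pi(x)|\ge1$.
\item[(b)] At most $\mu$ singular values of $\Pi(x)$ exceed $1$.
\item[(c)] $|v^*\Pi(x)v|\le1+\frac12|\Pi(x)|$ for every unit vector $v$.
\end{itemize}
A direct computation also gives
\begin{equation}\label{E:dual}
  I-\Pi(P,C)=J\,\Pi(P^T,C^T)^TJ^T,\qquad
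  J=\begin{bmatrix}0&-I_m\\I_n&0\end{bmatrix},
\end{equation}
so $C^T$ stabilizes $P^T$ with the same closed-loop norm.

Over $\cS$ every plant has a \emph{normalized} right-coprime factorization
$\hat G=\left[\begin{smallmatrix}\hat D\\\hat N\end{smallmatrix}\right]$,
that is, one with $\hat G^*\hat G=I$ on $|x|=1$. It is unique up to a
constant orthogonal factor. Multiplying $\Pi$ by a left inverse of $\hat G$,
we obtain $\hat L$ over $\cS$ with
\[
  \Pi=\hat G\hat L,\qquad \hat L\hat G=I .
\]
On $|x|=1$ the matrices $\hat L$ and $\Pi$ have the same nonzero singular
values. In particular $\|\hat L\|=\|\Pi\|$, and for $\cA=\cS$ we get
$\kR(P)\le\|\Pi\|$.

Since $P$ has no pole at $0$, the matrix $\hat D(0)$ is invertible. Define
real numbers $\tau_j=\tau_j(P)$ by
\[
  \log\frac{\det\hat D(x)}{\det\hat D(0)}=\sum_{j\ge1}\tau_jx^j .
\]
The determinants of the normalized denominators of $P$ and $P^T$ are
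associates in~$\cS$, and both have modulus $\det(I+P^*P)^{-1/2}$ on the
circle. They therefore agree up to sign, and
\begin{equation}\label{E:tauT}
  \tau_j(P^T)=\tau_j(P).
\end{equation}

Finally, let $\cA=\cA_k$ and put $F(x)=\hat L(0)\hat G(x)$. We have
$\hat G=\Pi\hat G$, $F\hat L=\hat L(0)\Pi$, and $\Pi\equiv\Pi(0)$
modulo~$x^k$. Hence
\begin{equation}\label{E:F}
  \hat G\equiv\hat G(0)F,\qquad F\hat L\equiv\hat L(0),\qquad
  \log\det F\equiv\sum_{j<k}\tau_jx^j\pmod{x^k}.
\end{equation}
Also $F(0)=I$ and $\|F\|\le\|\Pi\|$.

\section{Mori's Result and Its Quantitative Form}
\subsection{Mori's Result}
Anantharam~\cite{anan} found a stabilizable plant without a coprime
factorization over $\mathbb{Z}[\sqrt5\,i]$. Mori~\cite{mori} observed the
same behavior over $\IR[x^2,x^3]$, for
\[
  p=\frac{1-x^3}{1-x^2}=1+\frac{x^2}{1+x}.
\]
The ring $\cA_2$ is obtained from $\IR[x^2,x^3]$ by inverting the elements
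with no zero in $|x|\le1$. Indeed, the linear term of a denominator
$1+\beta x+\cdots$ is removed by a factor $(1-\beta x/q)^q$ with
$q>|\beta|$. Over $\cA_2$ the plant $p$ does have coprime factors, namely
$(1+x+x^2)/(1+x/2)^2$ and $(1+x)/(1+x/2)^2$.

\subsection{A Quantitative Form}
The obstruction found by Mori survives over $\cA_2$ in the following form.
\begin{theorem}\label{T:main}
Let $\cA=\cA_2$. For all $m,n\ge1$ and $\gamma\ge1$,
\[
  \frac{\pi\mu}{2s}\bigl(\gamma^{1/3}-3\bigr)\ \le\ \log K(\gamma)\ \le\
  \frac{\pi\mu}{2s}\,\gamma^{1/3}+14\log3\gamma .
\]
\end{theorem}
The proof rests on two propositions. The first determines $\kappa(P)$ for an
individual plant in terms of the numbers~$\tau_j$. The second bounds
$\tau_1$ by the closed-loop norm.

\begin{proposition}\label{P:plant}
Let $\cA=\cA_k$ and let $P$ be $\gamma$-stabilizable. Then
\[
  0\ \le\ \log\kappa(P)-\frac{\pi}{2s}|\tau_{k-1}|\ \le\
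  \frac2s\sum_{j=1}^{k-2}|\tau_j|+c_k\log3\gamma ,
\]
where $c_k$ depends only on $k$, and one may take $c_2=14$. In particular
$P$ has a doubly coprime factorization.
\end{proposition}
To keep $c_k$ independent of $m$ and $n$ we need a lemma. Such
decompositions are known (compare~\cite{fh,ww}), and we include a proof for
the sake of the bound.
\begin{lemma}\label{L:square}
A real square matrix $T$ of trace zero is a sum of six real matrices $Q_i$
with $Q_i^2=0$ and $|Q_i|\le|T|$.
\end{lemma}
\begin{proof}
Diagonalize the symmetric part of $T$ orthogonally. Order its eigenvalues so
that the product of each with the sum of the preceding ones is nonpositive.
The partial sums $\sigma_i$ then satisfy $|\sigma_i|\le|T|$. In terms of
matrix units, the symmetric part is $\sum_i\sigma_i(E_{ii}-E_{i+1,i+1})$.
Split this sum according to the parity of~$i$. Each of the two pieces, and
also the skew-symmetric part of~$T$, is orthogonally similar to a direct sum
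of zeros and of blocks
$\left[\begin{smallmatrix}0&a\\\pm a&0\end{smallmatrix}\right]$ with
$|a|\le|T|$. The upper and the lower triangular part of such a direct sum
both have square zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:plant}]
\emph{Lower bound.} Let $(G,L)$ be a right-coprime factorization
over~$\cA_k$. Then $\hat G=GU$ with $U=L\hat G\in GL_m(\cS)$. We have
$\|U\|\le\|L\|$ and $\|U^{-1}\|=\|G\|$. Thus the harmonic function
$h=\log|\det U|$ takes its values in an interval of length
$m\log(\|G\|\,\|L\|)$, whose midpoint we call~$h_0$. Since $D$ is constant
modulo~$x^k$, the coefficient of $x^{k-1}$ in $\log(\det U/\det U(0))$ is
$\tau_{k-1}$. Hence
\[
  |\tau_{k-1}|=\frac1\pi\Bigl|\int_0^{2\pi}
     \bigl(h(e^{i\theta})-h_0\bigr)\cos(k-1)\theta\,d\theta\Bigr|
  \le\frac{2m}{\pi}\log(\|G\|\,\|L\|).
\]
This is the bound for $\kR$. The other two follow from~\eqref{E:tauT} and
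$\kD\ge\max(\kR,\kL)$.

\emph{Upper bound.} Fix a stable loop with $\|\Pi\|\le\gamma$. If
$U\in GL_m(\cS)$ satisfies $U\equiv F\pmod{x^k}$, then by~\eqref{E:F} the
matrices $G=\hat GU^{-1}$ and $L=U\hat L$ are over~$\cA_k$. They satisfy
\begin{equation}\label{E:lift}
  LG=I,\qquad GL=\Pi,\qquad \|G\|\,\|L\|\le\gamma\,\|U\|\,\|U^{-1}\| .
\end{equation}
We construct $U$ as $uV$, with $u$ scalar and $\det V=1$.

Put $\ell=m^{-1}\sum_{j<k}\tau_jx^j$. For $0<\rho<1$ the function
\[
  \exp\Bigl(\frac1m\sum_{j=1}^{k-2}\tau_jx^j
     +\frac{\tau_{k-1}}{m\rho}\arctan(\rho x^{k-1})\Bigr)
\]
is holomorphic and zero-free on the closed disc, and is congruent to
$e^\ell$ modulo~$x^k$. Recall that $|\re\arctan w|<\pi/4$ for $|w|<1$. Take
$\rho$ near $1$, and let $u$ be a Taylor polynomial of high degree of this
function. Then $u$ is a unit of~$\cS$, $u\equiv e^\ell$, and
\begin{equation}\label{E:u}
  \log(\|u\|\,\|u^{-1}\|)\le\frac{\pi}{2m}|\tau_{k-1}|
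     +\frac2m\sum_{j=1}^{k-2}|\tau_j|+\log3 .
\end{equation}

Next put $F_1=e^{-\ell}F$. Suppose that $j<k$, that
$\det F_j\equiv1\pmod{x^k}$, and that $F_j\equiv I+x^jT_j\pmod{x^{j+1}}$, as
is the case for $j=1$. Then $T_j$ has trace zero. Write $T_j=\sum_iQ_i$ by
Lemma~\ref{L:square} and put
\[
  V_j=\prod_{i=1}^6(I+x^jQ_i),\qquad F_{j+1}=V_j^{-1}F_j .
\]
Each factor has determinant $1$ and inverse $I-x^jQ_i$, and
$F_{j+1}\equiv I\pmod{x^{j+1}}$. So the construction continues, and
$V=V_1\cdots V_{k-1}$ is congruent to $F_1$ modulo~$x^k$.

The Taylor coefficients of $F$ have norm at most~$\gamma$, and $|\tau_j|/m$
is at most the norm of the $j$th coefficient of $\log F$ for $j<k$. By
induction on~$j$, the first $k$ coefficients of $F_j$ and the numbers
$\|V_j^{\pm1}\|$ are bounded by powers of $3\gamma$ whose exponents depend
only on~$k$. For $k=2$ we have $|T_1|\le2\gamma$, hence
$\|V^{\pm1}\|\le(3\gamma)^6$. Now \eqref{E:lift} and~\eqref{E:u} give the
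bound for~$\kR$, with the constant $13$ when $k=2$.

The same construction applied to $(P^T,C^T)$ gives the bound for~$\kL$.
By~\eqref{E:dual} it also gives $I-\Pi=G'L'$ over~$\cA_k$, where $G'$ has
$n$ columns and $\|G'\|\,\|L'\|$ obeys that bound. Rescale so that
$\|G\|=\|L\|$ and $\|G'\|=\|L'\|$. The matrix $W=[\,G\ \ G'\,]$ has inverse
$\left[\begin{smallmatrix}L\\L'\end{smallmatrix}\right]$, and
\[
  \|W\|\,\|W^{-1}\|\le\|G\|\,\|L\|+\|G'\|\,\|L'\| .
\]
Increasing the constant by one, we obtain the bound for~$\kD$.
\end{proof}

Cauchy's estimate applied to $F$ gives only $|\tau_1|\le m\gamma$. To obtain
the cube root we compare the loop at $x$ with the loop at~$-x$.
\begin{proposition}\label{P:cube}
If $P$ is $\gamma$-stabilizable over $\cA_2$, then
$|\tau_1(P)|\le\mu\,\gamma^{1/3}$.
\end{proposition}
\begin{proof}
Put $\Phi(x)=\hat L(-x)\hat G(x)$ and $\phi=\det\Phi$. By~\eqref{E:F} we
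have $\Phi\equiv F(-x)^{-1}F(x)$ modulo~$x^2$, so that
\[
  \phi(0)=1,\qquad\phi'(0)=2\tau_1 .
\]
Fact (b) gives $|\phi|\le\gamma^\mu$ on the unit circle.

Let $E(x)=I-\Phi(-x)\Phi(x)$. Since $\hat L\Pi=\hat L$ and
$\Pi\hat G=\hat G$, and since $I-\Pi(-x)$ is idempotent,
\[
  E(x)=\hat L(x)\bigl(I-\Pi(-x)\bigr)\hat G(x)
      =\hat L(x)\bigl(\Pi(x)-\Pi(-x)\bigr)^2\hat G(x).
\]
The first expression and fact (a) show that $\|E\|\le\gamma^2$ and that
$E(x)$ has rank at most~$\mu$. Because $\Pi$ has no linear term,
$\Pi(x)-\Pi(-x)$ is divisible by~$x^3$, so the second expression is
divisible by~$x^6$. The Schwarz lemma gives $|E(x)|\le\gamma^2|x|^6$. As
$\phi$ has real coefficients,
\[
  |\phi(iy)|^2=\det\bigl(I-E(iy)\bigr)\le(1+\gamma^2y^6)^\mu
  \qquad(-1\le y\le1).
\]

Let $B(w)=1+2w+2w^2+w^3$ be the third Butterworth polynomial. Its zeros lie
in $\re w<0$, and $|B(iy)|^2=1+y^6$. The maximum principle applied to
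$w^3/B(w)$ gives $|B(w)|\ge|w|^3$ for $\re w\ge0$. Therefore the inequality
\[
  |\phi(\pm x)|\le|B(\gamma^{1/3}x)|^\mu
\]
holds on the whole boundary of the half-disc $\{|x|\le1,\ \re x\ge0\}$, and
hence inside it. Both sides equal $1$ at $x=0$. Comparing derivatives along
the positive real axis, we get $\pm2\tau_1\le2\mu\gamma^{1/3}$.
\end{proof}

The next example shows that the last bound is asymptotically attained. Its
column $G_R$ gives the generators of Schanuel's invertible module
(see~\cite{swan}). The row $L_R$ is chosen to make the norm small.
\begin{example}\label{Ex:R}
For $R\ge1$ and $t\in\cS$ with $\|t\|\le1$, put
\[
  G_R=\col{1+Rt}{Rt^2},\qquad
  L_R=\row{1-Rt+\frac12R^2t^2}{\ \frac12R(1-Rt)} .
\]
Then $L_RG_R=1$. The entries in the first row of $G_RL_R$ are
$1-\frac12R^2t^2+\frac12R^3t^3$ and $\frac12R(1-R^2t^2)$, and the second row
is divisible by~$t^2$. So $G_RL_R$ is over $\IR[t^2,t^3]$. Moreover
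\begin{equation}\label{E:norm}
  \|G_R\|\,\|L_R\|\le\sqrt2(R+1)\cdot\frac{(R+2)^2}{\sqrt2}\le(R+2)^3 .
\end{equation}
For $t=x$ we have $G_RL_R=\Pi(p_R,c_R)$, where
\[
  p_R=\frac{Rx^2}{1+Rx},\qquad c_R=\frac{R(1-Rx)}{2-2Rx+R^2x^2}.
\]
Mori's plant is $1+p_1$. On the circle,
$|G_R|^2=1+2R^2+2R\cos\theta=\alpha^2|1+\beta e^{i\theta}|^2$ for some
$\alpha>0$ and $0<\beta<1$. Hence $\hat D=(1+Rx)/(\alpha(1+\beta x))$ and
$\tau_1(p_R)=R-\beta>R-1$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{T:main}]
The upper bound follows from Propositions~\ref{P:plant} and~\ref{P:cube}.
For $\gamma\le27$ the lower bound is trivial, since the zero plant is
$1$-stabilizable. For $\gamma>27$ take $R=\gamma^{1/3}-2$. Let $P$ and $C$
have $p_R$ and $c_R$, respectively, in their $\mu$ diagonal positions and
zeros elsewhere. Up to a permutation, $\Pi(P,C)$ is a direct sum of $\mu$
copies of $\Pi(p_R,c_R)$ and of an identity or zero matrix. Thus $P$ is
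$\gamma$-stabilizable by~\eqref{E:norm}, and
$\tau_1(P)=\mu\tau_1(p_R)>\mu(\gamma^{1/3}-3)$. It remains to apply
Proposition~\ref{P:plant}.
\end{proof}

The theorem distinguishes right from left. For plants with two inputs and
one output, for instance, the leading term of $\log K$ is
$\frac\pi4\gamma^{1/3}$ on the right and $\frac\pi2\gamma^{1/3}$ on the
left.

Let us compare it with earlier work. Stabilizable plants have doubly coprime
factorizations over any projective free domain~\cite{quadrat}, and Brudnyi
and Sasane~\cite{bs} gave topological conditions for a Banach algebra to be
projective free. Over $H^\infty$, the Beurling--Lax--Halmos theorem
conjugates an idempotent to a constant one with a bound linear in its norm;
see the proof of Theorem~2.1 in~\cite{brudnyi}. For the algebras
$\mathbb{C}+BH^\infty$ with $B$ a Blaschke product, which include the
complex analogues of~$\cA_k$, Mortini, Sasane and Wick~\cite{msw} proved
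stable rank one and a corona theorem with estimates. Those estimates start
from corona data that already lie in the subalgebra.
Theorem~\ref{T:main} concerns the preceding step, that of finding such data
for a given plant. We know of no earlier estimate for this step
over~$\cA_k$.

\subsection{The Order of the Factors}
The factors can also be forced to have high order. The mechanism is the one
that forces stable compensators to have high order~\cite{ss}.
\begin{proposition}\label{P:order}
Let $p=a/b$ be a single-input single-output plant that is stabilizable
over~$\cA_2$. Suppose that $a,b\in\IR[x]$ are coprime, $b(0)=1$, and
$\delta=\max(\deg a,\deg b)\ge1$. Then the least McMillan degree of~$G$,
among the coprime factorizations $(G,L)$ of $p$ over~$\cA_2$, is the least
integer $\nu\ge\delta$ such that $2\nu-\delta>|b'(0)|$.
\end{proposition}
\begin{proof}
The coprime factors of $p$ over $\cS$ are the columns
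$G=(e/f)[\,b\ \ a\,]^T$, where $e$ and $f$ are coprime polynomials with no
zero in $|x|\le1$. The McMillan degree of $G$ is
$\max(\delta+\deg e,\deg f)$. We have $p'(0)=0$ by~\eqref{E:F}, so $G$ is
over $\cA_2$ if and only if
\[
  b'(0)=f'(0)/f(0)-e'(0)/e(0).
\]
In that case write $\Pi=GL$ with $L$ over $\cS$ and $LG=1$. Then
$G(0)L'(0)=\Pi'(0)=0$, so $L$ is over $\cA_2$ too.

If $G$ has degree~$\nu$, then $e$ and $f$ together have at most
$2\nu-\delta$ zeros. Each contributes a term of modulus less than $1$ to the
right-hand side above. As $2\nu-\delta\ge1$, we get $|b'(0)|<2\nu-\delta$.
Conversely, if this inequality holds and $\nu\ge\delta$, take
$f/e=(1+\beta x)^\nu/(1-\beta x)^{\nu-\delta}$ with
$\beta=b'(0)/(2\nu-\delta)$.
\end{proof}

\noindent\textbf{Example~\ref{Ex:R} (continued)}\quad
Both $p_R$ and $c_R$ have order two, while the least order of a coprime
factorization of $p_R$ is $\lfloor R/2\rfloor+2$. For $R=100$ the
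closed-loop norm is below $1.1\times10^6$. Yet every coprime factorization
over $\cA_2$ has order at least $52$ and satisfies $\|G\|\,\|L\|>10^{67}$.

\section{Longer Gaps and Other Rings}
We first allow more delays to be missing, and then identify the property of
the ring that causes the exponential growth.

\subsection{Longer Gaps}
Let $K^\circ(\gamma)$ be defined like $K(\gamma)$, but using only loops in
which $P(0)=0$ and $C(0)=0$.
\begin{theorem}\label{T:gap}
Let $\cA=\cA_k$. For fixed $k\ge2$, $m$ and $n$, as $\gamma\to\infty$,
\[
  \log K^\circ(\gamma)\ \sim\ \frac{\pi\mu}{2s}\cdot
  \frac{(\gamma/2)^{(k-1)/2k}}{(k-1)\sin(\pi/2k)} .
\]
\end{theorem}
For $k=2$ the exponent is $1/4$. Thus the exponent $1/3$ of
Theorem~\ref{T:main} cannot be reached without direct feedthrough.

We use two tools. The first is Carleman's formula~\cite[Ch.~V]{levin}. If
$\phi\in\cS$ and $\phi(0)=1$, and $a$ runs over the zeros of $\phi$ in the
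right half-disc, it reads
\begin{multline*}
  \frac{\phi'(0)}2+\sum_a\re(a^{-1}-a)
  =\frac1\pi\int_{-\pi/2}^{\pi/2}\log|\phi(e^{i\theta})|\cos\theta\,d\theta\\
  +\frac1\pi\int_0^1(y^{-2}-1)\log|\phi(iy)|\,dy .
\end{multline*}
The sum is nonnegative. Applying the formula to $\phi(\pm x)$, we get
\begin{equation}\label{E:carleman}
  |\phi'(0)|\le\frac4\pi\log\|\phi\|
     +\frac2\pi\int_0^1(y^{-2}-1)\log|\phi(iy)|\,dy .
\end{equation}
The second is the following inequality for a complex number $z\ne0$:
\begin{equation}\label{E:cos}
  \sum_{\lambda^{2k}=z}|\re\lambda^{k-1}|\le
  \frac{2|z|^{(k-1)/2k}}{\sin(\pi/2k)},
  \quad\mbox{with equality for }z=-1.
\end{equation}
Indeed, the arguments of the numbers $\lambda^{k-1}$, reduced modulo $\pi$
to $[-\pi/2,\pi/2)$, run twice through a progression $\beta+\pi l/k$,
$0\le l<k$. The sum of the cosines of these $k$ angles is
$\cos(\beta+\pi(k-1)/2k)/\sin(\pi/2k)$. For $z=-1$ the root
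$\lambda=e^{-i\pi/2k}$ shows that $\beta=-\pi(k-1)/2k$.

\begin{proof}[Proof of Theorem~\ref{T:gap}]
\emph{Upper bound.} Consider a stable loop with $P(0)=0$, $C(0)=0$ and
$\|\Pi\|\le\gamma$, and write $\hat L=[\,X\ \ Y\,]$. Since
$\Pi(0)=\diag(I,0)$, both $\hat N$ and $Y$ vanish at~$0$. By~\eqref{E:F}
they are divisible by~$x^k$. So the lower right block of $\Pi$ is
\[
  \hat NY=\gamma x^{2k}M(x),
\]
where $\|M\|\le1$ and $M(x)$ has rank at most~$\mu$. By fact (c) and the
maximum principle for $v^*Mv$, the eigenvalues of $M(0)$ have modulus at
most $\frac12+\frac1\gamma$.

Put $f=\det\hat D$ and $g=\det X$. From $X\hat D=I-Y\hat N$ we get
$fg=\det(I-\gamma x^{2k}M)$. In particular, for $1\le j<k$ the coefficient
of $x^j$ in $\log(g/g(0))$ is $-\tau_j$. Define $\phi\in\cS$ by
\[
  \phi(w)=\prod_{x^j=w}f(x)\prod_{x^j=-w}g(x).
\]
Then $\phi(0)=1$, $\phi'(0)=2j\tau_j$ and $\|\phi\|\le\gamma^{mj}$. Since
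$g$ has real coefficients, $|\phi(iy)|=\prod_{x^j=iy}|f(x)g(x)|$.
Substituting $y=\gamma^{-j/2k}\eta$ in~\eqref{E:carleman}, we obtain
\begin{equation}\label{E:scaled}
  \frac{2j|\tau_j|}{\gamma^{j/2k}}\le o(1)+\frac2\pi
  \int_0^{\gamma^{j/2k}}(\eta^{-2}-\gamma^{-j/k})\,\psi(\eta)\,d\eta ,
\end{equation}
where
\[
  \psi(\eta)=\sum_{\xi^j=i\eta}
  \log\bigl|\det\bigl(I-\xi^{2k}M(\gamma^{-1/2k}\xi)\bigr)\bigr| .
\]
The integrand is at most $j\mu\,\eta^{-2}\log(1+\eta^{2k/j})$, which is
integrable on $(0,\infty)$. Hence $\tau_j=O(\gamma^{j/2k})$ for all $j<k$.

Now let $j=k-1$ and take any sequence of such loops with $\gamma\to\infty$.
After passing to a subsequence, $M(0)$ tends to a real matrix~$M_\infty$. It
has at most $\mu$ nonzero eigenvalues, all of modulus at most~$\frac12$. By
the Schwarz lemma, $M(\gamma^{-1/2k}\xi)\to M_\infty$ for each~$\xi$. Write
$\det(I-\xi^{2k}M_\infty)=\prod_\lambda(1-\lambda\xi)$, where $\lambda$ runs
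over the $2k$th roots of these eigenvalues, with multiplicity. This family
is closed under conjugation. Thus for almost every~$\eta$,
\[
  \psi(\eta)\to\sum_\lambda\log|1-i\lambda^j\eta|
  =\frac12\sum_\lambda\log|1+\lambda^{2j}\eta^2| .
\]
We have $\int_0^\infty\eta^{-2}\log|1+z^2\eta^2|\,d\eta=\pi|\re z|$ for
every complex~$z$. The reverse Fatou lemma in~\eqref{E:scaled}, followed
by~\eqref{E:cos}, therefore gives
\[
  \limsup\frac{2(k-1)|\tau_{k-1}|}{\gamma^{(k-1)/2k}}
  \le\sum_\lambda|\re\lambda^{k-1}|
  \le\frac{2\mu\,2^{-(k-1)/2k}}{\sin(\pi/2k)} .
\]
The sequence was arbitrary, and the $\tau_j$ with $j<k-1$ are of smaller
order. So Proposition~\ref{P:plant} yields the upper bound.

\emph{Lower bound.} Divide the roots of $\lambda^{2k}=-1$ into the set
$\Lambda_+$ of those with $\re\lambda^{k-1}>0$ and the set $\Lambda_-$ of
the others. Let $q$ be the size of~$\Lambda_+$. The polynomials
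$d_\pm=\prod_{\lambda\in\Lambda_\pm}(1-\lambda Rx)$ are real, and
$d_+d_-=1+R^{2k}x^{2k}$. Put
\[
  G=\col{d_+}{R^qx^k},\qquad L=\row{d_-}{-R^{2k-q}x^k}.
\]
Then $LG=1$, and $GL$ is over~$\cA_k$. It is the closed-loop matrix of a
plant $p$ and a controller that both vanish at~$0$. As $R\to\infty$ we have
$|G|\sim\sqrt2R^q$ and $|L|\sim\sqrt2R^{2k-q}$ uniformly on the circle, so
$\|GL\|\sim2R^{2k}$.

Write $G=\hat Gu$ with $u$ a unit of~$\cS$. On the circle $\log|u|$ differs
from a constant by~$o(1)$, so the coefficients of $\log(u/u(0))$ are~$o(1)$.
The numbers $\lambda^{k-1}$ sum to zero over all the roots. The equality
case of~\eqref{E:cos} now gives
\[
  \tau_{k-1}(p)=-\frac{R^{k-1}}{k-1}\sum_{\lambda\in\Lambda_+}\lambda^{k-1}+o(1)
  =-\frac{R^{k-1}}{(k-1)\sin(\pi/2k)}+o(1).
\]
Take $R=(1-\varepsilon)(\gamma/2)^{1/2k}$ and use $\mu$ diagonal copies, as
in the proof of Theorem~\ref{T:main}. Apply Proposition~\ref{P:plant}, and
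let first $\gamma\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Other Rings}
Let $b$ be a nonconstant real polynomial with all its zeros in $|x|<1$, and
let $\cA$ be any unital real algebra with $b\cS\subset\cA\subset\cS$. Recall
that $\cA$ is \emph{seminormal} if every $t\in\IR(x)$ with $t^2,t^3\in\cA$
belongs to~$\cA$. By the theorem of Traverso and Swan~\cite{swan,trav}, this
holds exactly when adjoining a variable does not enlarge the Picard group.
The same property governs the growth of~$K$.
\begin{theorem}\label{T:rings}
Let $\cA$ be as above, $m=n=1$ and $\kappa=\kR$.
\begin{itemize}
\item[(i)] If $\cA$ fails to separate two points of $(-1,1)$, then some
stabilizable plant has no coprime factorization.
\item[(ii)] If $\cA$ separates the points of $(-1,1)$ and is seminormal,
then $K(\gamma)\le\gamma^c$.
\item[(iii)] If $\cA$ separates the points of $(-1,1)$ and is not
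seminormal, then $c^{-1}\gamma^{1/3}\le\log K(\gamma)\le\gamma^c$.
\end{itemize}
Here $c>0$ depends only on~$\cA$, and $\gamma$ is sufficiently large.
\end{theorem}
\begin{proof}
Part (i) is a sign obstruction of the kind introduced in~\cite{ybl}. Let
$z_1<z_2$ be the two points. Choose $a$ between them with $a\,b(a)\ne0$, and
polynomials $u,v$ with $(x-a)u+b^2v=1$. The product of $[\,x-a\ \ b\,]^T$
and $[\,u\ \ bv\,]$ is over $\IR+b\cS$, so the plant $b/(x-a)$ is
stabilizable. The denominator in any coprime factorization of it is $x-a$
times a unit of~$\cS$. It has opposite signs at $z_1$ and~$z_2$, and so is
not in~$\cA$.

For the other parts, let $\Omega$ be the zero set of $b$ and let $b_0$ be
the square-free part of~$b$. Suppose first that $b_0\cS\subset\cA$. Then we
replace $b$ by~$b_0$, and $\cA/b\cS$ is a product of fields. If
$t^2,t^3\in\cA$, then $t\in\cS$ and there is $a\in\cA$ with $at^4=t^2$
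on~$\Omega$. Hence $t-at^3\in b\cS$, which shows that $\cA$ is seminormal.
Otherwise let $q\ge1$ be the largest integer with $b_0^q\cS\not\subset\cA$.
We replace $b$ by $b_0^{q+1}$ and fix $t\in b_0^q\cS\setminus\cA$. Then
$t^2\in b\cS$, so $\cA$ is not seminormal.

\emph{Upper bounds.} Let $e_i\in\cA$ be fixed lifts of the primitive
idempotents of the finite-dimensional algebra $\cA/b\cS$. The sets
$\Omega_i=\{z\in\Omega:e_i(z)=1\}$ partition~$\Omega$. Evaluations at two
points of $\Omega_i$ have the same kernel in~$\cA$, so they agree up to
conjugation. Hence every element of $\cA$ has constant modulus
on~$\Omega_i$, and by the separation hypothesis $\Omega_i$ contains at most
one real point.

Consider a stable loop with $\|\Pi\|\le\gamma$. Since $\Pi$ has trace~$1$,
one of its diagonal entries has modulus at least $\frac12$ on~$\Omega_i$. We
can therefore choose rows $v_i\in\{\pm[\,1\ \ 0\,],\pm[\,0\ \ 1\,]\}$ such
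that
\[
  v=\sum_ie_iv_i,\qquad f=v\hat G,\qquad g=\hat Lv^T
\]
satisfy $|fg|\ge\frac12$ on $\Omega$ and $f>0$ on $\Omega\cap\IR$. The
products $f\hat L=v\Pi$, $\hat Gg=\Pi v^T$ and $fg=v\Pi v^T$ are over~$\cA$.
The last is invertible in $\cS/b\cS$, hence in its subalgebra $\cA/b\cS$. So
if $U$ is a unit of $\cS$ with $U\equiv f\pmod b$, then $U\hat L$ and
$\hat GU^{-1}\equiv\hat Gg(fg)^{-1}$ are over~$\cA$, and
$\kR\le\gamma\|U\|\,\|U^{-1}\|$.

We have $\|f\|=O(1)$, and $1/|f|\le2|g|=O(\gamma)$ on~$\Omega$. Near the
points of $\Omega$ choose conjugate-symmetric branches of $\log f$ whose
imaginary parts at these points lie in $[-\pi,\pi]$. Let $h$ be the real
polynomial of degree less than $\deg b$ that interpolates them modulo~$b$.
Then $\|h\|=O(\gamma^{\deg b})$. If the zeros of $b$ are simple, no
derivatives are interpolated and $\|h\|=O(\log3\gamma)$. Take for $U$ a
Taylor polynomial of high degree of~$e^h$, with a small correction that
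restores the congruence. This gives $\kR\le2\gamma e^{2\|h\|}$, and both
upper bounds follow.

\emph{Lower bound in} (iii). Scale $t$ so that $\|t\|\le1$ and $t(0)\ge0$.
By Example~\ref{Ex:R} the plant $Rt^2/(1+Rt)$ is $(R+2)^3$-stabilizable. Let
$(G,L)$ be a coprime factorization of it over~$\cA$. Then $G_R=GU$ with
$U=LG_R$ and $U^{-1}=L_RG$, so that
\[
  \chi:=\|U\|\,\|U^{-1}\|\le(R+2)^3\|G\|\,\|L\| .
\]
After rescaling $G$ and $L$ we may write $U=e^h$ with $h(0)=0$. Then
$|\re h|\le\log\chi$, so the derivatives of $h$ on~$\Omega$, up to order
$\deg b$, are $O(\log\chi)$. Let $h_1\in\cS/b\cS$ be the nilpotent element
whose jet at each $z\in\Omega$ is that of $h-h(z)$. In any fixed norm,
$h_1=O(\log\chi)$.

The denominator $D=(1+Rt)e^{-h}$ lies in $\cA$ and is congruent to
$e^{Rt-h}$ modulo~$b$. In $\cS/b\cS$, the unipotent factor of its Jordan
decomposition is $\exp(Rt-h_1)$. This factor and its logarithm are real
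polynomials in~$D$. Hence $Rt-h_1\in\cA/b\cS$. Since $t\notin\cA$, it
follows that $R=O(\log\chi)$. Taking $R=\gamma^{1/3}-2$ completes the proof.
\end{proof}

\section{Concluding Remarks}
Passing from finite impulse responses to the usual stability restores
coprime factorizations in Mori's model. Their worst-case condition number,
however, is exponential in the cube root of the closed-loop norm, and their
order is not bounded by that of the plant. So there is a reason to use
methods that avoid coprime factorizations, such as those of~\cite{mori},
even over a ring where the factorizations exist. Among the non-seminormal
rings of Theorem~\ref{T:rings}, the ring $\cA_2$ has the smallest possible
order of growth of $\log K$.

Theorem~\ref{T:gap} assumes that the plant and the controller are strictly
causal. For $k\ge3$ we have not determined the growth of $K$ when direct
feedthrough is allowed.

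\end{document}
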